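\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{IV Regressions without Exclusion or Functional Form Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider endogenous regression models in which no covariate is excluded and the direct effect of the covariates on the outcome is an unrestricted function. There are many covariates, and their first-stage coefficients contain an idiosyncratic component of unknown size. The rest of the first stage may be related to the direct effect in any way. We show that, as the number of covariates grows, the treatment effect is identified if and only if the first-stage link is nonlinear. The link need not be known, and we give a closed-form estimator when it is. With a binary treatment and a fully nonparametric outcome equation, the average treatment effect is identified under every known analytic link except the logit. Under the logit, not even its sign is identified.

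\medskip
\noindent\textbf{Keywords}: endogeneity, exclusion restriction, identification by functional form, many invalid instruments, nonparametric identification
\end{abstract}

\section{Introduction}

Instrumental variable (IV) methods ordinarily require a variable that moves the treatment and is absent from the outcome equation. Gao and Wang (2023) show how to proceed without one. If the outcome equation is linear, the included covariates identify the effect of a scalar treatment whenever its conditional mean is nonlinear in them. This argument relies on exact linearity of the outcome equation, because curvature in the direct effect of the covariates is attributed to the treatment. That is the standard objection to identification by functional form (Lewbel, 2019; Stewart, 2025).

We show that, with many covariates, nonlinear relevance identifies the treatment effect with \emph{no} restriction on the form of the direct effect. Consider
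\begin{equation}\label{eq:model}
Y=g_0(Z)+\gamma_0X+\epsilon,\qquad \E[\epsilon\mid Z]=0,
\end{equation}
where $X$ is a scalar endogenous variable and $Z\in\R^d$. The function $g_0$ need not be linear, additive, sparse or continuous. The first stage is
\begin{equation}\label{eq:first}
\pi_0(Z):=\E[X\mid Z]=F(V),\qquad V:=\varphi_0(Z)+\xi^\top Z,
\end{equation}
where $F$ is a link such as the probit. The systematic index $\varphi_0$ is unknown and unrestricted, and it may equal $g_0$. The vector $\xi$ collects small idiosyncratic effects of the covariates on the treatment. Nature draws it once, independently of $(g_0,\varphi_0)$. The researcher sees one population and knows neither $\xi$ nor its variance.

The idea is easiest to see in a special case. Let $g_0$ be smooth and $\pi_0(z)=F(\eta^\top z)$. Suppose that $g_0$ is constant along some \emph{unknown} direction $a$ with $a^\top\eta=1$. The reduced form $h_0(z):=\E[Y\mid Z=z]$ then satisfies $\partial_ah_0=\gamma_0F'$. A rival explanation of the data would have its own direction $b$ and coefficient $\gamma$, with $\partial_bh_0=\gamma F'$. Mixed partial derivatives commute, so
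\[
\gamma_0F''=\partial_b\partial_ah_0=\partial_a\partial_bh_0=\gamma F''.
\]
Hence $\gamma=\gamma_0$ if $F$ is nonlinear. One needs to know only that an excluded direction exists.

Our second observation is that, in high dimension, such a direction exists approximately for every $g_0$. A function of bounded variance cannot respond appreciably to most directions, and so it is almost unresponsive to $\xi$. We prove a weak form of this statement that needs no derivative of $g_0$ and allows discrete covariates.

These observations lead to three results. First, $\gamma_0$ is identified as $d\to\infty$ if and only if $F$ is nonlinear (Theorem \ref{thm:main}). An explicit functional of the data distribution is within $O(d^{-1/2})$ of $\gamma_0$, uniformly over $g_0$ and $\varphi_0$. If $F$ is also unknown, an error of $O(d^{-1/4})$ is attainable (Theorem \ref{thm:link}).

Second, the sample analog of the explicit functional is a closed-form estimator that never estimates $g_0$ (Theorem \ref{thm:est}). When the first stage is estimated at the parametric rate, its error is of order $d^{-1/2}+(d/n)^{1/2}$.

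Third, we replace $\gamma_0$ by an unrestricted function of $Z$. For a binary treatment this is the nonparametric IV model of Newey and Powell (2003) with no excluded instrument. Among analytic links, the average treatment effect is identified if and only if $F$ is not logistic (Theorem \ref{thm:ate}).

\medskip

The closest literature obtains identification from a nonlinear first stage by restricting the direct effect. That effect is linear in Gao and Wang (2023), Tsyawo (2023) and Pan, Wang, Zhang and Zhou (2024). It has an index form in Escanciano, Jacho-Ch\'avez and Lewbel (2016), and it lacks high-order interactions in Sun, Liu and Tchetgen Tchetgen (2023). Guo, Zheng and B\"uhlmann (2022) and Chen and Cui (2026) require it to lie in a specified linear space that does not contain $\pi_0$. No such space is available here, since our class of direct effects contains a ball of $L^4$.

A second literature allows many invalid instruments in linear models. Koles\'ar, Chetty, Friedman, Glaeser and Imbens (2015) and Bowden, Davey Smith and Burgess (2015) assume that direct effects are uncorrelated with first-stage effects. Kang, Zhang, Cai and Small (2016) assume that most instruments are valid. From the former two papers we take the random-coefficient viewpoint and the notion of identification as $d$ grows, but we allow the two sets of effects to be highly correlated. Janzing and Sch\"olkopf (2018) use a random orientation of coefficients, together with rank-one perturbations of spectral measures, to detect confounding in a linear model. Unlike Lewbel (2012), we do not use second moments of the errors for identification.

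Several of our tools have earlier sources. Diaconis and Freedman (1984) and Hall and Li (1993) show that random projections of high-dimensional data behave like Gaussian ones. Li (1992) uses Stein's identity to estimate average Hessians. Lemma \ref{lem:rank} is a quantitative version of the theory of rank-one perturbations of Aronszajn (1957) and Donoghue (1965).

Section \ref{sec:id} presents the identification results, and Section \ref{sec:disc} compares them with existing approaches. Section \ref{sec:est} treats estimation, and Section \ref{sec:np} treats nonparametric treatment effects. Section \ref{sec:con} concludes. Proofs are in the Appendix.

\section{Endogenous Regression without Exclusion or Functional Form}\label{sec:id}

\subsection{Model and Identification}

We write $P$ for the law of $(Y,X,Z)$ at the realized $\xi$. The expectation $\E$ and the norms $\|\cdot\|_p$ refer to $P$, while $\E_\xi$ and $\PP_\xi$ refer to the draw of $\xi$. Primes denote derivatives, and $|\cdot|$ is the Euclidean norm of a vector, matrix or array. Fix a constant $B\ge3$, which may be arbitrarily large.

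\begin{assumption}[Mean Independence and Moments]\label{a:mean}
Equations \eqref{eq:model} and \eqref{eq:first} hold, $X$ and $Y$ are square integrable, and $|\gamma_0|$, $\|g_0\|_4$ and $\|\varphi_0\|_2$ are at most $B$. The link $F$ is infinitely differentiable with $F'>0$.
\end{assumption}

\begin{assumption}[Idiosyncratic Relevance]\label{a:xi}
$\xi\sim\mathcal N(0,s^2I_d/d)$ for some $s\in[1/B,B]$. The law of $Z$ and $(g_0,\gamma_0,\varphi_0,F)$ do not depend on $\xi$.
\end{assumption}

Define the Hermite arrays $H_0=1$, $H_1=z$, $H_2=zz^\top-I_d$ and
\[
(H_3)_{jkl}=z_jz_kz_l-z_j\delta_{kl}-z_k\delta_{jl}-z_l\delta_{jk}.
\]
We write $A[b]$ for the contraction of one index of a symmetric array $A$ with a vector $b$.

\begin{assumption}[Covariates]\label{a:z}
$Z$ is standardized, so that $\E Z=0$ and $\E ZZ^\top=I_d$. Moreover, $\big\||Z|^2/d-1\big\|_4\le B/\sqrt d$, and $\operatorname{Var}\langle A,H_k(Z)\rangle\le B^2|A|^2$ for $k=2,3$ and all arrays $A$.
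\end{assumption}

Section \ref{sec:assu} discusses these conditions. A \emph{structure} consists of $(g_0,\gamma_0,\varphi_0,s)$, a law for $Z$, and a compatible $P$ for each $\xi$, satisfying Assumptions \ref{a:mean}--\ref{a:z}. For a given link, we say that $\gamma_0$ is \emph{identified in the limit} if there are maps $\Gamma_d$ such that
\[
\sup\ \E_\xi\,|\Gamma_d(P)-\gamma_0|\to0\qquad\text{as }d\to\infty,
\]
where the supremum is over all structures with $d$ covariates. The pair $(g_0+\delta\pi_0,\gamma_0-\delta)$ always produces the same $P$ as the truth. It does not preclude identification in this sense, because its direct effect depends on $\xi$.

Throughout, $C$ and $c$ are positive constants that depend only on $B$, $F$ and the fixed test functions introduced below.

We first replace the directional derivatives of the Introduction by moment conditions. For $a\in\R^d$ and a function $u(z,t)$, let
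\[
D_au:=(a^\top z)\,u-a^\top\nabla_zu-\partial_tu .
\]
Inside an expectation, such functions are evaluated at $(Z,V)$. Suppose for a moment that $Z$ is Gaussian, that $g$ is constant along $a$, and that $V$ grows at unit speed along $a$. Integration by parts then gives $\E[gD_au]=0$. The next lemma shows that this holds approximately, for any $g$ and without Gaussian covariates, at
\[
a_0:=\xi/s^2 .
\]

\begin{lem}[Approximate Exclusion]\label{lem:stein}
Let Assumptions \ref{a:xi} and \ref{a:z} hold. Let $g(z)$ and $f(t)$ not depend on $\xi$, with $\|f\|_{C^1}\le1$.
\begin{itemize}
\item[(a)] For $k\in\{0,1\}$, $\ \E_\xi\big|\E[gD_{a_0}(fH_k)]\big|^2\le C\|g\|_4^2/d$.
\item[(b)] For $j\in\{0,1\}$ and $k\in\{0,1,2\}$,
\[
\E_\xi\sup_{|b|\le1}\Big|\E\Big[gD_{a_0}\big((a_0^\top z)^jf\,H_k[b,\dots,b]\big)\Big]\Big|^2\le C\|g\|_8^2\,\frac{\log(2d)}{d}.
\]
\end{itemize}
\end{lem}

The vector $a_0$ is unobserved, and nonlinearity is what allows us to do without it. Suppose that $F$ is known and not affine, so that $V=F^{-1}(\pi_0(Z))$ is determined by $P$. Fix $\chi\in C_c^\infty(\R)$ with $\chi\ge0$ and $\psi:=\chi F''\not\equiv0$. Define
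\[
M:=\E\left[Y\begin{pmatrix}\psi''(V)&-\psi'(V)Z^\top\\-\psi'(V)Z&\psi(V)(ZZ^\top-I_d)\end{pmatrix}\right],\qquad
m:=\E\left[F'(V)\begin{pmatrix}-\psi'(V)\\ \psi(V)Z\end{pmatrix}\right],
\]
and $\mu:=\E[F''(V)\psi(V)]$. The symmetric matrix $M$ plays the role of a weighted average Hessian of $h_0$. The scalar $\mu$ measures the curvature of the first stage. Lemma \ref{lem:stein} implies that $x=(1,a_0^\top)^\top$ nearly solves
\[
Mx=\gamma_0m,\qquad x^\top m=\mu .
\]
If these equations were exact and $M$ were invertible, we would have $\gamma_0=\mu/(m^\top M^{-1}m)$. But $M$ is nearly singular, and we regularize it by an imaginary shift.

\begin{lem}\label{lem:rank}
Let $M$ be any real symmetric matrix, let $m$ and $x$ be real vectors, and let $\gamma\in\R$ and $\lambda,\mu>0$. If $x^\top m\ge\mu/2$, then
\[
\left|\operatorname{Re}\frac{\mu}{m^\top(M-\ii\lambda I)^{-1}m}-\gamma\right|
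\le\frac4\mu\left(\lambda|x|^2+\frac{|Mx-\gamma m|^2}{\lambda}\right)+\frac{2|\gamma|}{\mu}\,|x^\top m-\mu| .
\]
\end{lem}

The left side does not involve $x$. We therefore set
\begin{equation}\label{eq:Gamma}
\Gamma_d(P):=\operatorname{Re}\frac{\mu}{m^\top(M-\ii\, d^{-1/2}I_{d+1})^{-1}m},
\end{equation}
truncated to $[-B,B]$, and $\Gamma_d(P):=0$ if $m=0$.

\begin{thm}[Identification with an Unrestricted Direct Effect]\label{thm:main}
Under Assumptions \ref{a:mean}--\ref{a:z}, $\gamma_0$ is identified in the limit if and only if $F$ is not affine. More precisely:
\begin{itemize}
\item[(a)] If $F$ is not affine, the map \eqref{eq:Gamma} satisfies $\E_\xi|\Gamma_d(P)-\gamma_0|\le Cd^{-1/2}$ for every $d$ and every structure.
\item[(b)] If $F$ is affine, then $\sup\E_\xi|\Gamma(P)-\gamma_0|\ge c$ for every $d$ and every measurable map $\Gamma$.
\end{itemize}
\end{thm}

\subsection{An Alternative Perspective}

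The symmetry of $M$ expresses the identity $D_aD_b=D_bD_a$. Working with this identity directly removes the need to know $F$. Along an excluded direction, the first stage moves at speed $q_0(\pi_0)$, where $q_0:=F'\circ F^{-1}$. A rival explanation may propose another direction and another speed function. The two derivatives commute only if the speeds are proportional, and then the argument of the Introduction applies.

Fix $\omega\in C_c^\infty(\R)$ and a compact interval $J$ whose interior contains the support of $\omega$. Let $\mathcal Q$ be the set of functions $q$ on $J$ with $q\ge1/B$ and $\|q\|_{C^4}\le B$.

\begin{thm}[Identification with an Unknown Link]\label{thm:link}
There are maps $\tilde\Gamma_d$, depending only on $(\omega,J,B)$, with the following property. Suppose that Assumptions \ref{a:mean}--\ref{a:z} hold, $J\subset F(\R)$, $q_0\in\mathcal Q$, and $\omega(F)F''\not\equiv0$. Then
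\[
\E_\xi|\tilde\Gamma_d(P)-\gamma_0|\le Cd^{-1/4}.
\]
\end{thm}

In Theorem \ref{thm:link}, none of $g_0$, $\varphi_0$ and $F$ has a parametric form.

\subsection{Discussion about Assumptions \ref{a:xi} and \ref{a:z}}\label{sec:assu}

Assumption \ref{a:xi} is the substantive one. It says that part of each covariate's effect on the treatment arises for reasons unrelated to the outcome equation. The share of this part in the first stage can be any fixed positive number. Isotropy is inessential: if the coefficients are normal with any mean and with covariance at least $s^2I_d/d$, one can split off $\xi$ and absorb the independent remainder into $\varphi_0$.

The covariates need not be exogenous. If the structural error has a nonzero conditional mean given $Z$, that mean becomes part of $g_0$. It is only required not to depend on $\xi$.

Assumption \ref{a:z} holds, for $B$ large enough, when the coordinates of $Z$ are independent with bounded eighth moments. This includes binary covariates with probabilities bounded away from 0 and 1. The first bound is then Rosenthal's inequality. For the second, entries of $H_k$ with different index sets are uncorrelated, and each index set is shared by at most six entries. The assumption is rotation invariant, so it also covers invertible linear transformations of such covariates. It fails for a single categorical variable with many levels, which offers no interactions to exploit.

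\section{Discussion}\label{sec:disc}

\subsection{Comparison: Included Instruments with a Linear Direct Effect}

Gao and Wang (2023) regress $Y$ on $(1,Z,\pi_0(Z))$. When $g_0$ is linear, their method works for any fixed $d$ and is $\sqrt n$-consistent. Theorem \ref{thm:main} needs many covariates and allows any $g_0$.

High dimension does not by itself repair their regression. Let $Z$ be standard normal, $F=\exp$, $\varphi_0(z)=\beta^\top z$ with $|\beta|=1$, and $g_0=\varphi_0+\varphi_0^2$. Put $\eta=\beta+\xi$. The residual of $\pi_0$ on $(1,Z)$ has variance $e^{|\eta|^2}(e^{|\eta|^2}-1-|\eta|^2)$, and its covariance with $g_0$ is $(\beta^\top\eta)^2e^{|\eta|^2/2}$. With $\sigma^2=1+s^2$, the bias of the coefficient on $\pi_0$ therefore converges in probability to
\[
e^{-\sigma^2/2}\big/\big(e^{\sigma^2}-1-\sigma^2\big)>0 .
\]
The error of \eqref{eq:Gamma} converges to zero in the same model.

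\subsection{Comparison: Many Invalid Instruments}

The orthogonality condition of Koles\'ar et al.\ (2015) holds in the limit when $\varphi_0$ is constant, so that the whole first stage is idiosyncratic. It typically fails when covariates that favor treatment also raise the outcome. In the example above, the population 2SLS coefficient with instruments $Z$ has limiting bias $e^{-\sigma^2/2}/\sigma^2$.

If $\varphi_0$ were known, one could subtract it and use $\xi^\top Z$ as an instrument, much as in the recentering method of Borusyak and Hull (2023). When $\varphi_0$ is unknown, Theorem \ref{thm:main}(b) shows that this latent instrument is not enough under a linear link. Part (a) shows that it is enough under every other link.

\section{Estimation}\label{sec:est}

Let $F$ be known and not affine. Given $\xi$, let $(Y_i,X_i,Z_i)_{i\le n}$ be i.i.d.\ from $P$, with $d=d_n$. Orders in probability refer to the joint law of $\xi$ and the data. We allow both the index and the standardization of the covariates to be estimated.

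\begin{assumption}[First-Stage Convergence]\label{a:fs}
A separate sample, independent given $\xi$, yields a function $\hat V$ of $Z$ and an affine map $\hat Z=\hat AZ+\hat b$ such that
\[
\|\hat V-V\|_4+\|\hat A-I_d\|_{\op}+|\hat b|=O_p(\delta_n),\qquad\delta_n\to0 .
\]
\end{assumption}

Let $\hat M$, $\hat m$ and $\hat\mu$ be the sample analogs of $M$, $m$ and $\mu$, computed from $(Y_i,\hat Z_i,\hat V_i)$. Define
\[
\hat\gamma:=\operatorname{Re}\frac{\hat\mu}{\hat m^\top(\hat M-\ii\lambda_nI_{d+1})^{-1}\hat m},\qquad
\lambda_n:=d^{-1/2}+(d/n)^{1/2}+\delta_n .
\]

\begin{thm}[Rate of Convergence]\label{thm:est}
Under Assumptions \ref{a:mean}--\ref{a:fs}, if $\|Y\|_8=O_p(1)$ and $\lambda_n\to0$, then $\hat\gamma-\gamma_0=O_p(\lambda_n)$.
\end{thm}

After the first stage, the estimator requires three sample averages and one linear system. If $\delta_n$ has the parametric order $(d/n)^{1/2}$, it is consistent whenever $d\to\infty$ and $d/n\to0$, however rough $g_0$ may be.

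\section{Extension: Nonparametric Treatment Effects}\label{sec:np}

We now replace \eqref{eq:model} by
\begin{equation}\label{eq:np}
Y=g_0(Z)+\tau_0(Z)X+\epsilon,\qquad\E[\epsilon\mid Z]=0,\qquad\|g_0\|_8,\ \|\tau_0\|_8\le B .
\end{equation}
Assumptions \ref{a:mean}--\ref{a:z} are otherwise unchanged, with $\tau_0$ in place of $\gamma_0$, and $F$ is known. For binary $X$, equation \eqref{eq:np} says that $Y=f_0(X,Z)+\epsilon$ with $f_0$ unrestricted. It holds in the potential outcome model when there is no selection on unobserved gains. In that case $\E\tau_0(Z)$ is the average treatment effect.

Write $p:=F'$ and $\ell:=F''/F'$. Along an excluded direction, $\partial_ah_0/p=\tau_0$ is constant, so that $\partial_a(p^{-1}\partial_ah_0)=0$. The operator in the corresponding moment condition is $D_ap^{-1}D_a=p^{-1}L_a$, where
\[
L_a:=D_a^2+\ell D_a .
\]
Whether two such restrictions must agree on $\tau_0$ depends on the Schwarzian derivative of the link, $\cS:=\ell'-\ell^2/2$.

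\begin{lem}\label{lem:comm}
$L_aL_b-L_bL_a=\cS'\,(D_b-D_a)$ for all $a,b\in\R^d$.
\end{lem}

The probit has $\cS'(t)=-t$, and the logit has $\cS'\equiv0$. Fix a weight $w\in C_c^\infty(\R)$ with support in $\{\cS'\ne0\}$, and define
\[
\theta(a):=\E[YD_a(w/p)],\qquad R(a,b):=\E\big[Yp^{-1}L_aL_b(w/\cS')\big].
\]
Let $a^*$ minimize $\max_{|b|\le2B}|R(a,b)|$ over $|a|\le2B$. Let $\Theta_d(P)$ be $\theta(a^*)$ truncated at $\pm B\sup|w|$.

\begin{thm}[Weighted Average Effects]\label{thm:w}
In model \eqref{eq:np},
\[
\E_\xi\big|\Theta_d(P)-\E[w(V)\tau_0(Z)]\big|\le C\sqrt{\log(2d)/d}.
\]
If also Assumption \ref{a:fs} holds, $|Y|\le B$, and $\|b^\top Z\|_8\le B|b|$ for all $b$, then the sample analog of $\Theta_d$ has error $O_p\big(\sqrt{\log(2d)/d}+d/\sqrt n+\delta_n\big)$ as $d\to\infty$.
\end{thm}

\begin{thm}[Average Treatment Effect]\label{thm:ate}
In model \eqref{eq:np}, let $X$ be binary and let $F$ be a real-analytic distribution function with positive density. Then $\E\tau_0(Z)$ is identified in the limit if and only if $F$ is not of the form $1/(1+e^{-\kappa(t-t_0)})$. If $F$ has this form, then for every $d$ there are two families of structures that generate the same laws $P$ and have average effects of opposite signs.
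\end{thm}

Multiplying $Y$ by the indicator of a fixed set $A$ of covariate values preserves \eqref{eq:np}. Under the probit, for example, $\E[\tau_0(Z)\mathbf 1\{Z\in A\}]$ is therefore identified in the limit for every prespecified subgroup $A$. Under the logit, a constant effect remains identified by Theorem \ref{thm:main}.

\section{Conclusion}\label{sec:con}

When many covariates have partly idiosyncratic effects on the treatment, nonlinear relevance substitutes for both the exclusion restriction and the functional form of the outcome equation. A constant effect is identified under every link except the linear one. A nonparametric effect of a binary treatment is identified under every analytic link except the logistic one. We have not shown that our rates are optimal, constructed confidence intervals, or examined finite-sample performance.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
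\item Aronszajn, N. (1957): ``On a Problem of Weyl in the Theory of Singular Sturm--Liouville Equations,'' \emph{American Journal of Mathematics}, 79, 597--610.
\item Borusyak, K. and P. Hull (2023): ``Nonrandom Exposure to Exogenous Shocks,'' \emph{Econometrica}, 91, 2155--2185.
\item Bowden, J., G. Davey Smith, and S. Burgess (2015): ``Mendelian Randomization with Invalid Instruments: Effect Estimation and Bias Detection through Egger Regression,'' \emph{International Journal of Epidemiology}, 44, 512--525.
\item Chen, S. and Y. Cui (2026): ``Estimating Average Treatment Effects with Projected Instrumental Variables,'' arXiv:2611.00705.
\item Diaconis, P. and D. Freedman (1984): ``Asymptotics of Graphical Projection Pursuit,'' \emph{Annals of Statistics}, 12, 793--815.
\item Donoghue, W. F. (1965): ``On the Perturbation of Spectra,'' \emph{Communications on Pure and Applied Mathematics}, 18, 559--579.
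\item Escanciano, J. C., D. Jacho-Ch\'avez, and A. Lewbel (2016): ``Identification and Estimation of Semiparametric Two-Step Models,'' \emph{Quantitative Economics}, 7, 561--589.
\item Gao, W. Y. and R. Wang (2023): ``IV Regressions without Exclusion Restrictions,'' arXiv:2304.00626.
\item Guo, Z., M. Zheng, and P. B\"uhlmann (2022): ``Robustness Against Weak or Invalid Instruments: Exploring Nonlinear Treatment Models with Machine Learning,'' arXiv:2203.12808.
\item Hall, P. and K.-C. Li (1993): ``On Almost Linearity of Low Dimensional Projections from High Dimensional Data,'' \emph{Annals of Statistics}, 21, 867--889.
\item Janzing, D. and B. Sch\"olkopf (2018): ``Detecting Confounding in Multivariate Linear Models via Spectral Analysis,'' \emph{Journal of Causal Inference}, 6(1).
\item Kang, H., A. Zhang, T. T. Cai, and D. S. Small (2016): ``Instrumental Variables Estimation with Some Invalid Instruments and Its Application to Mendelian Randomization,'' \emph{Journal of the American Statistical Association}, 111, 132--144.
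\item Koles\'ar, M., R. Chetty, J. Friedman, E. Glaeser, and G. W. Imbens (2015): ``Identification and Inference with Many Invalid Instruments,'' \emph{Journal of Business \& Economic Statistics}, 33, 474--484.
\item Lewbel, A. (2012): ``Using Heteroscedasticity to Identify and Estimate Mismeasured and Endogenous Regressor Models,'' \emph{Journal of Business \& Economic Statistics}, 30, 67--80.
\item Lewbel, A. (2019): ``The Identification Zoo: Meanings of Identification in Econometrics,'' \emph{Journal of Economic Literature}, 57, 835--903.
\item Li, K.-C. (1992): ``On Principal Hessian Directions for Data Visualization and Dimension Reduction: Another Application of Stein's Lemma,'' \emph{Journal of the American Statistical Association}, 87, 1025--1039.
\item Newey, W. K. and J. L. Powell (2003): ``Instrumental Variable Estimation of Nonparametric Models,'' \emph{Econometrica}, 71, 1565--1578.
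\item Nualart, D. (2006): \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer.
\item Pan, Z., Z. Wang, J. Zhang, and Y. Zhou (2024): ``Marginal Treatment Effects in the Absence of Instrumental Variables,'' arXiv:2401.17595.
\item Stewart, M. (2025): ``Constructing an Instrument as a Function of Covariates,'' arXiv:2503.10929.
\item Sun, B., Z. Liu, and E. J. Tchetgen Tchetgen (2023): ``Semiparametric Efficient G-Estimation with Invalid Instrumental Variables,'' \emph{Biometrika}, 110, 953--971.
\item Tropp, J. A. (2012): ``User-Friendly Tail Bounds for Sums of Random Matrices,'' \emph{Foundations of Computational Mathematics}, 12, 389--434.
\item Tsyawo, E. S. (2023): ``Feasible IV Regression without Excluded Instruments,'' \emph{Econometrics Journal}, 26, 235--256.
\end{list}}

\appendix
\section{Proofs}

\subsection{Notation and Preliminaries}

Write $\zeta:=\xi/s\sim\mathcal N(0,I_d/d)$, so that $a_0=\zeta/s$. Since $\E_\xi(|\zeta|^2-1)^2=2/d$, we have $\PP_\xi(|a_0|>2B)\le C/d$. Minimizers are chosen measurably. The definition of $D_a$ gives, for any function $f$ of $t$,
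\begin{equation}\label{eq:rules}
\begin{gathered}
D_aD_b=D_bD_a,\qquad fD_au=D_a(fu)+f'u,\\
D_a(fH_k)=fH_{k+1}[a]-f'H_k\quad(k\le2).
\end{gathered}
\end{equation}
Let $K:=\E H_3(Z)$. Put $H_k^\circ:=H_k$ for $k\le2$ and $H_3^\circ:=H_3-K$. Assumption \ref{a:z} says that $\|\langle A,H_k^\circ\rangle\|_2\le B|A|$. By duality, for any square-integrable $G$,
\begin{equation}\label{eq:bessel}
|\E[GH_k^\circ(Z)]|\le B\|G\|_2\qquad(0\le k\le3).
\end{equation}
Taking $A=bb^\top$ also gives $\|b^\top Z\|_4\le C|b|$.

We use two published inequalities. The first is the bound for the Gaussian divergence (Nualart, 2006, Proposition 1.3.1), rescaled to variance $1/d$. For a weakly differentiable vector field $\Phi(\zeta)$ for which the right side is finite,
\begin{equation}\label{eq:div}
\E_\xi\big(\zeta^\top\Phi-d^{-1}\operatorname{div}\Phi\big)^2\le d^{-1}\E_\xi|\Phi|^2+d^{-2}\E_\xi|\nabla\Phi|^2 .
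\end{equation}
The second is from Tropp (2012, Theorem 4.1). For fixed symmetric $d\times d$ matrices $A_j$ and $r>0$,
\begin{equation}\label{eq:tropp}
\PP_\xi\Big(\Big\|\sum_j\zeta_jA_j\Big\|_{\op}\ge r\Big)\le2d\exp\bigg(-\frac{d\,r^2}{2\|\sum_jA_j^2\|_{\op}}\bigg).
\end{equation}

\begin{lem}\label{lem:pos}
If $f\in C_c^\infty(\R)$, $f\ge0$ and $f\not\equiv0$, then $\PP_\xi(\E f(V)<c)\le C/d$.
\end{lem}

\begin{proof}
We may take $d\ge16B^2$. By Chebyshev's inequality, the set of $z$ with $|\varphi_0(z)|\le2B$ and $1/2\le|z|^2/d\le2$ has probability at least $1/2$. For such $z$, the variable $\varphi_0(z)+\xi^\top z$ is normal with mean in $[-2B,2B]$ and variance in $[1/(2B^2),2B^2]$. Hence $\E_\xi\E f(V)\ge2c$ for some $c>0$. The gradient of $\E f(V)$ in $\xi$ is $\E[f'(V)Z]$, which is bounded by \eqref{eq:bessel}. The Gaussian Poincar\'e inequality gives $\operatorname{Var}_\xi(\E f(V))\le C/d$, and Chebyshev's inequality completes the proof.
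\end{proof}

\subsection{Proof of Lemma \ref{lem:stein}}

\begin{proof}
Let $G(z,r)$ be continuously differentiable in $r$, with derivative $\dot G$. Evaluate both at $(Z,\zeta^\top Z)$, and suppose that $N^4:=\E_\xi\E[G^4+\dot G^4]<\infty$. Put
\[
U_k:=\E\big[GH_{k+1}[\zeta]-\dot GH_k\big].
\]
We first show that
\begin{equation}\label{eq:U}
\E_\xi|U_k|^2\le CN^2/d\quad(k=0,1),\qquad\E_\xi\|U_2\|_{\op}^2\le CN^2\log(2d)/d .
\end{equation}

Let $\Phi(\zeta):=\E[GH_{k+1}^\circ]$. By Fubini's theorem, its weak partial derivatives are $\partial_l\Phi=\E[\dot GZ_lH_{k+1}^\circ]$. By \eqref{eq:bessel},
\[
\E_\xi|\Phi|^2\le B^2N^2,\qquad\E_\xi\sum_l|\partial_l\Phi|^2\le B^2\,\E_\xi\E[\dot G^2|Z|^2]\le CN^2d .
\]
View $\Phi$ as a vector field in its first index, apply \eqref{eq:div}, and sum over the other indices. This shows that
\[
T_k:=\E\big[GH^\circ_{k+1}[\zeta]\big]-d^{-1}\E\big[\dot GH^\circ_{k+1}[Z]\big]
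\]
satisfies $\E_\xi|T_k|^2\le CN^2/d$. Direct calculation gives
\[
H_1[z]=|z|^2,\qquad H_2[z]=(|z|^2-1)H_1,\qquad H_3[z]=(|z|^2-2)H_2-2I_d .
\]
Therefore
\begin{align*}
U_k-T_k={}&\E\Big[\dot G\Big(\frac{|Z|^2-k}{d}-1\Big)H_k\Big]\\
&+\mathbf 1\{k=2\}\Big(\E[G]\,K[\zeta]-\frac2d\,\E[\dot G]\,I_d-\frac1d\,K\big[\E[\dot GZ]\big]\Big).
\end{align*}
The first term has mean square at most $CN^2/d$, by \eqref{eq:bessel}, the Cauchy--Schwarz inequality and Assumption \ref{a:z}. This proves \eqref{eq:U} for $k=0,1$.

For $k=2$, note that $K[b]=\E[(b^\top Z)H_2]$, so $|K[b]|\le B|b|$. The last two terms thus have mean squared operator norm at most $CN^2/d^2$. By the symmetry of $K$,
\[
b^\top\sum_jK[e_j]^2\,b=|K[b]|^2\le B^2|b|^2 .
\]
Integrating \eqref{eq:tropp} gives $\E_\xi\|K[\zeta]\|_{\op}^4\le C(\log(2d)/d)^2$. Since $\E_\xi(\E G)^4\le N^4$, the Cauchy--Schwarz inequality bounds the remaining term. This proves \eqref{eq:U}.

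Now take $G(z,r)=g(z)f(\varphi_0(z)+sr)$. Then $N\le C\|g\|_4$, and $U_k/s=\E[gD_{a_0}(fH_k)]$ by \eqref{eq:rules}. This proves (a), and also (b) for $j=0$.

For $j=1$, take $G(z,r)=g(z)(r/s)f(\varphi_0(z)+sr)$. Then
\[
N^4\le C\,\E\big[g^4(1+|Z|^4/d^2)\big]\le C\|g\|_8^4,
\]
and
\[
\E\big[gD_{a_0}\big((a_0^\top z)fH_k\big)\big]=U_k/s+s^{-2}(1-|\zeta|^2)\,\E[gfH_k].
\]
The last term has mean square at most $C\|g\|_2^2/d$ by \eqref{eq:bessel}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rank}}

\begin{proof}
Put $\mu_0:=x^\top m>0$ and $M_0:=M-(\gamma/\mu_0)mm^\top$, so that $M_0x=Mx-\gamma m$. Let
\[
G:=m^\top(M-\ii\lambda I)^{-1}m,\qquad G_0:=m^\top(M_0-\ii\lambda I)^{-1}m .
\]
By the Cauchy--Schwarz inequality,
\[
\operatorname{Im}G_0=\lambda\,m^\top(M_0^2+\lambda^2I)^{-1}m\ge\frac{\lambda\mu_0^2}{|M_0x|^2+\lambda^2|x|^2}>0 .
\]
The Sherman--Morrison formula gives $1/G=\gamma/\mu_0+1/G_0$. Hence
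\[
\Big|\frac\mu G-\gamma\Big|\le\frac{\mu}{\mu_0^2}\Big(\lambda|x|^2+\frac{|M_0x|^2}\lambda\Big)+|\gamma|\,\frac{|\mu-\mu_0|}{\mu_0}.
\]
Use $\mu_0\ge\mu/2$ and take real parts.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) Let $u(z,t):=(-\psi'(t),\psi(t)z^\top)^\top$ and $x:=(1,a_0^\top)^\top$. Then $m=\E[F'u]$, $x^\top u=D_{a_0}\psi$, and $Mx=\E[YD_{a_0}u]$. Since $\E[Y\mid Z]=g_0+\gamma_0F(V)$, the rules \eqref{eq:rules} give
\[
Mx-\gamma_0m=\E[g_0D_{a_0}u]+\gamma_0\E[D_{a_0}(Fu)],\qquad x^\top m-\mu=\E[D_{a_0}(F'\psi)] .
\]
By Lemma \ref{lem:stein}(a),
\begin{equation}\label{eq:res}
\E_\xi|Mx-\gamma_0m|^2+\E_\xi|x^\top m-\mu|^2\le C/d .
\end{equation}
Apply Lemma \ref{lem:pos} to $\chi F''^2$. Outside an event of probability at most $C/d$, we have $\mu\ge c$ and $|x^\top m-\mu|\le c/2$. There, Lemma \ref{lem:rank} with $\lambda=d^{-1/2}$ gives
\[
|\Gamma_d(P)-\gamma_0|\le C\big(d^{-1/2}|x|^2+d^{1/2}|Mx-\gamma_0m|^2+|x^\top m-\mu|\big).
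\]
On the exceptional event the error is at most $2B$. Take expectations, using \eqref{eq:res} and $\E_\xi|x|^2\le1+B^2$.

(b) Let $F(t)=f_0+f_1t$. Take $s=1$ and $Z\sim\mathcal N(0,I_d)$, which satisfies Assumption \ref{a:z} because $B\ge3$. Let $\xi$ and $\tilde\xi$ be independent $\mathcal N(0,I_d/d)$ vectors, and put $U=\xi^\top Z$ and $\tilde U=\tilde\xi^\top Z$. For a small $c_0>0$, define two families of structures.
\begin{itemize}
\item[I.] The vector $\tilde\xi$ is held fixed and $\xi$ is idiosyncratic. Set $\varphi_0=\tilde U$, $\gamma_0=c_0$ and $g_0=-c_0(f_0+f_1\tilde U)$.
\item[II.] The vector $\xi$ is held fixed and $\tilde\xi$ is idiosyncratic. Set $\varphi_0=U$, $\gamma_0=0$ and $g_0=c_0f_1U$.
\end{itemize}
Each satisfies the assumptions when the vector held fixed has norm at most 2. In both, $V=U+\tilde U$ and $h_0=c_0f_1U$. The model restricts $P$ only through the law of $Z$, $\pi_0$ and $h_0$, so we may give both the same law $P=P(\xi,\tilde\xi)$.

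The event $\Omega=\{|\xi|\le2,\ |\tilde\xi|\le2\}$ has probability at least $9/16$ by Markov's inequality. Let $\mathcal R$ be the supremum in the statement. Conditioning on $\tilde\xi$ in family I and on $\xi$ in family II gives
\[
2\mathcal R\ge\E_{\xi,\tilde\xi}\big[\mathbf 1_\Omega\big(|\Gamma(P)-c_0|+|\Gamma(P)|\big)\big]\ge9c_0/16 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:link}}

\begin{proof}
\emph{Step 1: the map.} A candidate is a triple $\alpha=(a,q,\gamma)$ with $|a|\le2B$, $q\in\mathcal Q$ and $|\gamma|\le B$. For functions $u(z,v)$, now evaluated at $(Z,\pi_0(Z))$, put
\[
D_\alpha u:=(a^\top z)u-a^\top\nabla_zu-q(v)\partial_vu .
\]
We apply this only when $\partial_vu$ vanishes outside $J$. Let $\mathcal F$ be the set of functions $f(v)$ with $\|f\|_{C^2}\le1$ and $\operatorname{supp}f'\subset\operatorname{supp}\omega$. Define
\[
\Delta(\alpha):=\sup\big\{|\E[GD_\alpha(fH_k)]|:\ f\in\mathcal F,\ k\in\{0,1\},\ G\in\{1,\ h_0-\gamma\pi_0\}\big\}.
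\]
This quantity is determined by $P$. Choose a candidate $\tilde\alpha=(\tilde a,\tilde q,\tilde\gamma)$ with $\Delta(\tilde\alpha)\le\inf\Delta+d^{-1/2}$, and set $\tilde\Gamma_d(P):=\tilde\gamma$.

\emph{Step 2: the truth has small $\Delta$.} Let $\alpha_0=(a_0,q_0,\gamma_0)$. At the data, $D_{\alpha_0}(fH_k)=D_{a_0}((f\circ F)H_k)$ and $h_0-\gamma_0\pi_0=g_0$. Take a smooth $\omega_1$ supported in $J$ and equal to 1 on $\operatorname{supp}\omega$. Put
\[
e_r(v):=\int_{-\infty}^v\omega_1(y)e^{\ii ry}\,dy .
\]
For $f\in\mathcal F$, write $f'(v)=\int\rho_f(r)e^{\ii rv}dr$. Plancherel's theorem gives $\int(1+r^2)|\rho_f(r)|^2dr\le C$. Since $f'=\omega_1f'$,
\[
f=f(-\infty)+\int\rho_f(r)\,e_r\,dr .
\]
By the Cauchy--Schwarz inequality,
\[
\Delta(\alpha_0)^2\le C\sum_{G,k}\bigg(\big|\E[GD_{a_0}H_k]\big|^2+\int\frac{\big|\E[GD_{a_0}((e_r\circ F)H_k)]\big|^2}{1+r^2}\,dr\bigg).
\]
The $C^1$ norm of $e_r\circ F$ is bounded uniformly in $r$. Lemma \ref{lem:stein}(a) thus gives $\E_\xi\Delta(\alpha_0)^2\le C/d$.

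\emph{Step 3: comparison.} Suppose that $|a_0|\le2B$, so that $\alpha_0$ is a candidate. Then $\Delta(\alpha_0)$ and $\Delta(\tilde\alpha)$ are at most $\varepsilon:=\Delta(\alpha_0)+d^{-1/2}$. Write $D=D_{\alpha_0}$ and $\tilde D=D_{\tilde\alpha}$.

Let $\|f\|_{C^3}\le C$ and $\operatorname{supp}f'\subset\operatorname{supp}\omega$. We have $\tilde Df=fH_1[\tilde a]-\tilde qf'$, and both $f$ and $\tilde qf'$ are bounded multiples of members of $\mathcal F$. The same holds for $Df$. Therefore
\begin{equation}\label{eq:four}
|\E[D\tilde Df]|+|\E[\tilde DDf]|+|\E[(h_0-\gamma_0\pi_0)D\tilde Df]|+|\E[(h_0-\tilde\gamma\pi_0)\tilde DDf]|\le C\varepsilon .
\end{equation}
Direct calculation gives
\[
D\tilde Df-\tilde DDf=Wf',\qquad W:=q_0\tilde q'-\tilde qq_0' .
\]
Choosing $f'=\omega^2W$ in the first two terms of \eqref{eq:four} yields $\E[\omega^2W^2]\le C\varepsilon$.

Next choose $f=\omega^2q_0'/\tilde q$, for which $|f'|\le C|\omega|$. On $\{\pi_0\in J\}$ we have $|h_0-\tilde\gamma\pi_0|\le|g_0|+C$. Hence $|\E[(h_0-\tilde\gamma\pi_0)Wf']|\le C\sqrt\varepsilon$. The last two terms of \eqref{eq:four} now give
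\[
|\tilde\gamma-\gamma_0|\cdot\big|\E[\pi_0D\tilde Df]\big|\le C(\varepsilon+\sqrt\varepsilon).
\]
By the product rule,
\[
v\,D\tilde Df=D(v\tilde Df)+\tilde D(q_0f)+\tilde qq_0'f .
\]
Because $f$ is supported in $\operatorname{supp}\omega$, the first two terms have expectations of size at most $C\varepsilon$. The third has expectation
\[
\nu:=\E\big[\omega(\pi_0)^2q_0'(\pi_0)^2\big]=\E\big[\omega(F(V))^2\,(F''(V)/F'(V))^2\big].
\]
Thus $\nu|\tilde\gamma-\gamma_0|\le C(\varepsilon+\sqrt\varepsilon)$. By Lemma \ref{lem:pos}, both $\nu\ge c$ and $|a_0|\le2B$ hold outside an event of probability at most $C/d$. On that event the error is at most $2B$. Take expectations and use Step 2.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

\begin{proof}
Condition on $\xi$ and on the separate sample. With probability tending to one, $|a_0|\le2B$ and the errors in Assumption \ref{a:fs} are at most 1. With $u$ and $x$ as in the proof of Theorem \ref{thm:main}, let
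\[
\Psi(y,z,t):=\big(y\,D_{a_0}u,\ F'u,\ F''\psi\big).
\]
Then $(\hat Mx,\hat m,\hat\mu)$ is the sample mean of $\Psi(Y_i,\hat Z_i,\hat V_i)$, and $(Mx,m,\mu)=\E\Psi(Y,Z,V)$. By H\"older's inequality with exponents $(4,2,4)$,
\[
\E|\Psi(Y,\hat Z,\hat V)|^2\le C\,\E\big[(1+Y^2)\big(1+(a_0^\top\hat Z)^2\big)(1+|\hat Z|^2)\big]=O_p(d).
\]
The sampling error is therefore $O_p(\sqrt{d/n})$.

For a unit vector $e$, the function $e^\top\Psi$ is a sum of boundedly many terms
\[
y^jf(t)\prod_{l\le k}b_l^\top z,\qquad j\le1,\quad k\le2,\quad|b_l|\le C,\quad\|f\|_{C^1}\le C .
\]
In each term, replace $(\hat Z,\hat V)$ by $(Z,V)$ one factor at a time, and apply H\"older's inequality with at most four factors in $L^4$. The resulting bound is uniform in $e$, so
\[
|\E\Psi(Y,\hat Z,\hat V)-\E\Psi(Y,Z,V)|=O_p(\delta_n).
\]
Together with \eqref{eq:res}, this gives $|\hat Mx-\gamma_0\hat m|+|x^\top\hat m-\hat\mu|=O_p(\lambda_n)$. By Lemma \ref{lem:pos}, $\hat\mu\ge c/2$ with probability tending to one. Apply Lemma \ref{lem:rank} to $(\hat M,\hat m,\hat\mu)$ with $\lambda=\lambda_n$.
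\end{proof}

\subsection{Proof of Lemma \ref{lem:comm}}

\begin{proof}
Let $[\cdot,\cdot]$ denote the commutator. By \eqref{eq:rules}, $[D_a,D_b]=0$ and $[D_a,f]=-f'$. Hence
\[
[D_a^2,\ell]=\ell''-2\ell'D_a,\qquad[\ell D_a,\ell D_b]=-\ell\ell'(D_b-D_a).
\]
It follows that
\[
[L_a,L_b]=[D_a^2,\ell]D_b-[D_b^2,\ell]D_a+[\ell D_a,\ell D_b]=(\ell''-\ell\ell')(D_b-D_a),
\]
and $\ell''-\ell\ell'=\cS'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:w}}

\begin{proof}
Put $\phi:=w/\cS'\in C_c^\infty(\R)$. For any function $f$ of $t$, $(D_b-D_a)f=f\,(b-a)^\top z$. Lemma \ref{lem:comm} therefore gives the exact identity
\begin{equation}\label{eq:anti}
R(a,b)-R(b,a)=\theta(b)-\theta(a).
\end{equation}
If $|a_0|\le2B$, the definition of $a^*$ implies
\begin{equation}\label{eq:comp}
|\theta(a^*)-\theta(a_0)|\le|R(a_0,a^*)|+|R(a^*,a_0)|\le2\max_{|b|\le2B}|R(a_0,b)| .
\end{equation}

It remains to study $a_0$. Write $D=D_{a_0}$ and $u_b:=p^{-1}DL_b\phi$, so that $R(a_0,b)=\E[YDu_b]$. Since $h_0=g_0+\tau_0F(V)$, the rules \eqref{eq:rules} give
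\begin{align*}
\theta(a_0)-\E[w\tau_0]&=\E[g_0D(w/p)]+\E[\tau_0D(Fw/p)],\\
R(a_0,b)&=\E[g_0Du_b]+\E[\tau_0D(Fu_b)]+\E[\tau_0DL_b\phi].
\end{align*}
We have
\[
L_b\phi=\phi H_2[b,b]+(\ell\phi-2\phi')H_1[b]+\phi''-\ell\phi',
\]
and
\[
D\big(fH_k[b,\dots,b]\big)=\big((a_0^\top z)f-f'\big)H_k[b,\dots,b]-k(a_0^\top b)fH_{k-1}[b,\dots,b].
\]
So each of $L_b\phi$, $u_b$ and $Fu_b$ is a fixed finite sum of terms
\[
(a_0^\top b)^l(a_0^\top z)^jf(t)\,H_k[b,\dots,b],\qquad l,j\le1,\quad k\le2,
\]
where $f\in C_c^\infty(\R)$ depends only on $F$ and $w$. Lemma \ref{lem:stein} now yields
\[
\E_\xi\Big[\mathbf 1\{|a_0|\le2B\}\Big(\big|\theta(a_0)-\E[w\tau_0]\big|+\max_{|b|\le2B}|R(a_0,b)|\Big)\Big]\le C\sqrt{\log(2d)/d}.
\]
The complementary event has probability at most $C/d$, and the error is bounded there by truncation. With \eqref{eq:comp}, this proves the first claim.

The identity behind \eqref{eq:anti} holds pointwise in $(y,z,t)$. Hence \eqref{eq:comp} also holds for the sample analogs $\hat\theta$ and $\hat R$. The function $\hat R(a_0,b)$ is a quadratic polynomial in $b$. Its coefficient arrays, and $\hat\theta(a_0)$, are sample means of terms with norm at most $C(1+(a_0^\top\hat Z)^2)(d+|\hat Z|^2)$. This bound has second moment $O_p(d^2)$, so the sampling error is $O_p(d/\sqrt n)$ uniformly in $|b|\le2B$.

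Finally, replace $(\hat Z,\hat V)$ by $(Z,V)$ as in the proof of Theorem \ref{thm:est}. Now $Y$ is bounded and there are at most four linear factors, each in $L^8$. The expectations thus change by $O_p(\delta_n)$, uniformly in $b$. This proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ate}}

\begin{proof}
The function $y=p^{-1/2}$ satisfies $y''=-\cS y/2$. Suppose that $\cS$ is constant. Since $y>0$ on $\R$ and $\int y^{-2}=1$, the solution must be $y=c\cosh(\kappa(t-t_0)/2)$ for some $\kappa>0$. Thus $F$ is logistic.

If $F$ is not logistic, then $\cS'$ is analytic and not identically zero, so its zeros are isolated. Choose $w_j\in C_c^\infty(\R)$ supported in $\{\cS'\ne0\}$, with $0\le w_j\le1$ and $w_j\to1$ almost everywhere. We have $\E_\xi\E V^2\le2B^2$, and $|Z|^2<d/2$ has probability at most $4B^2/d$. When $|z|^2\ge d/2$, the density of $\varphi_0(z)+\xi^\top z$ is at most $B$. For every $r>0$ and every structure, therefore,
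\[
\Big(\E_\xi\big|\E[(1-w_j(V))\tau_0]\big|\Big)^2\le B^2\Big(\frac{2B^2}{r^2}+\frac{4B^2}{d}+B\int_{-r}^r(1-w_j)^2\Big).
\]
Combine this with Theorem \ref{thm:w} for $w_j$. The worst-case error for $\E\tau_0$ tends to zero as $d\to\infty$, then $j\to\infty$, then $r\to\infty$. Letting $j=j(d)$ grow slowly enough gives identification in the limit.

Now let $F(t)=1/(1+e^{-\kappa(t-t_0)})$. Take $Z$, $U$, $\tilde U$ and the two choices of $\varphi_0$ as in the proof of Theorem \ref{thm:main}(b). Since $V=U+\tilde U$,
\[
e^{-\kappa\tilde U}F(V)=e^{\kappa(U-t_0)}\big(1-F(V)\big).
\]
In family I set $(g_0,\tau_0)=(0,\ c_0e^{-\kappa\tilde U})$. In family II set $g_0=-\tau_0=c_0e^{\kappa(U-t_0)}$. In each family these functions depend only on the vector held fixed. For small $c_0$ they satisfy the bounds in \eqref{eq:np} whenever that vector has norm at most 2. By the display, the two families have the same $h_0$, so we may give them the same $P$. The average effect is at least $c_0$ in family I, by Jensen's inequality, and it is negative in family II. The last step of the proof of Theorem \ref{thm:main}(b) shows that every map has worst-case error at least $9c_0/32$, for every $d$.
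\end{proof}

\end{document}
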